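# On the worst-case number of inner steps in inexact Hermitian and skew-Hermitian splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much convergence speed the inexact Hermitian/skew-Hermitian splitting (IHSS) iteration loses when its inner systems are treated by $\mu\ge2$ steps of CG and $\nu\ge4$ steps of CGNE, or $2\nu$ Lanczos steps for real data. The results concern exact arithmetic and the worst case over matrices with given spectral bounds. The bound $\kappa_h$ on the condition number of the Hermitian part is at least 9, and the bound on the skew-Hermitian part is at least twice the shift. For the optimal HSS shift $\alpha^*$ we give upper and lower estimates of the loss that agree up to absolute constants until the loss reaches order one. The CG error enters quadratically and the CGNE error linearly. As $\kappa_h\to\infty$, guaranteed convergence requires $(\frac18+o(1))\kappa_h^{1/4}\ln\kappa_h$ inner CG steps, or twice as many if the half-step residual is recomputed, and these numbers suffice when $\nu$ is large enough. With exact skew-Hermitian solves, the loss is exactly zero for all large finite $\mu$ if and only if the shift exceeds $\alpha^*$.

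*AMS classification:* 65F10; 65F50

*Keywords:* Hermitian/skew-Hermitian splitting; Inexact iterations; Conjugate gradient method; Lanczos method; Worst-case convergence factor

## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1.1}$$
where $H$ is Hermitian with spectrum in $[\lambda_{\min},\lambda_{\max}]$, $0<\lambda_{\min}<\lambda_{\max}$, and $S$ is skew-Hermitian with $\|S\|\le\rho_s$. The HSS iteration of Bai, Golub and Ng [1] solves alternately with $\alpha I+H$ and $\alpha I+S$, where $\alpha>0$. Its worst-case convergence factor is
$$\sigma=\sigma(\alpha)=\max_{\lambda_{\min}\le\lambda\le\lambda_{\max}}\Big|\frac{\alpha-\lambda}{\alpha+\lambda}\Big|,$$
which is smallest at $\alpha^*=\sqrt{\lambda_{\min}\lambda_{\max}}$. Put $\kappa_h=\lambda_{\max}/\lambda_{\min}$ and $\kappa_{h,s}=1+(\rho_s/\alpha^*)^2$.

In [2] the same authors replaced the first solve by conjugate gradient (CG) steps, and the second by Lanczos steps or by CG for the normal equations (CGNE). They bounded the convergence factor by $\sigma$ plus a term that tends to zero as the inner step numbers grow, and chose these numbers by optimizing the bound. This raises a question. *How large is the actual loss, and must the number of inner CG steps tend to infinity for it to disappear?*

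Let $\gamma$ and $\gamma_s$ be the Chebyshev factors of the two inner solvers, and let $\mu\ge2$ and $\nu\ge4$ be the numbers of CG and CGNE steps. For $\alpha=\alpha^*$, $\kappa_h\ge9$ and $\kappa_{h,s}\ge5$, we prove that the worst-case loss has exact order
$$\vartheta\,\gamma^{2\mu}+\sqrt{\kappa_{h,s}}\,\gamma_s^{\nu}$$
whenever this quantity is at most one. Here $\vartheta=1$ for the algorithms as listed in [2], and $\vartheta=\sqrt{\kappa_h}$ for the slightly different iteration treated in the proofs there. The best CG term in [2] has order $\sqrt{\kappa_h}\gamma^{\mu}$. The lower bound comes from real matrices on which the actual inner Krylov iterations produce the loss. For $\kappa_h\ge9$, $\rho_s\ge2\alpha$ and exact skew-Hermitian solves, we also prove that the loss vanishes for all large finite $\mu$ precisely when $\alpha>\alpha^*$.

The closest earlier results are the first-order upper bounds in [1,2], which resemble those of Golub and Overton [9] for inexact Richardson and Chebyshev iterations. Bai and Rozložník [3] studied the attainable accuracy of inexact splitting iterations, and Zou and Magoulès [15] tested low-precision inner solvers for HSS. Related Douglas–Rachford schemes are known to converge with linear inner iterations [4] or relative error tests [7]. Chen and Wei [5] reach the order of the HSS rate by a different method, which needs no Hermitian solves. We know of no earlier matching lower bound for IHSS with Krylov inner iterations, and of no result in which truncating the inner CG causes no loss.

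Section 2 describes the iterations and Section 3 collects lemmas. The convergence theorems are stated in Section 4 and proved in the Appendix. Section 5 derives step counts and efficiencies, and Section 6 contains final remarks.

## 2. The IHSS iterations

**The IHSS iteration method.** Given $x^{(0)}$, do the following for $k=0,1,2,\ldots$.

1. Compute $r^{(k)}=b-Ax^{(k)}$.
2. Obtain $y$ from $\mu$ steps of CG for $(\alpha I+H)y=r^{(k)}$.
3. Form either the updated or the true half-step residual:
$$\text{(U)}\quad r^{(k+\frac12)}=(\alpha I-S)y,\qquad\qquad\text{(T)}\quad r^{(k+\frac12)}=b-A(x^{(k)}+y).$$
4. Obtain $z$ from $\nu$ steps of CGNE for $(\alpha I+S)z=r^{(k+\frac12)}$.
5. Set $x^{(k+1)}=x^{(k)}+y+z$.

The inner iterations start from zero and stop early only at the exact solution. We write $\nu=\infty$ for an exact solve in Step 4. Version (U) is Step 6 of the algorithms in [2, Section 2], whereas the proofs in [2] treat version (T).

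CGNE means Craig's method: CG is applied to $(\alpha^2I-S^2)u=r$, and $z=(\alpha I-S)u$. Its residual is an even polynomial in $S$ applied to $r$, and is orthogonal to $S^{2j}r$ for $j<\nu$. For real data, skew-symmetry makes it orthogonal to every $S^{2j+1}r$ as well. Hence $z$ is the Galerkin iterate given by $2\nu$ steps of the Lanczos method [14], as is known from [8,11]. All our examples are real, so for real systems every result below also holds for IHSS(CG, Lanczos) with $2\nu$ Lanczos steps.

Let $x^*$ solve (1.1). The *worst-case convergence factor* is
$$\varrho=\varrho(\alpha,\mu,\nu)=\sup\ \limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k},$$
where the supremum is over all $n$, all $A$ with the given bounds, and all $b$ and $x^{(0)}$. Scalar matrices show that $\varrho\ge\sigma$. Define
$$m=1+\frac{\lambda_{\min}}{\alpha},\quad M=1+\frac{\lambda_{\max}}{\alpha},\quad N=1+\frac{\rho_s^2}{\alpha^2},\quad \gamma=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m},\quad\gamma_s=\frac{\sqrt N-1}{\sqrt N+1},$$
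and
$$\vartheta=1,\ \ \chi(t)=1\quad\text{for (U)},\qquad\qquad\vartheta=M/m,\ \ \chi(t)=1-t/2\quad\text{for (T)}.$$
With $c(t)=2/t-1$, put
$$\beta=c(m)+c(M)=\frac{2}{mM}\Big(1-\frac{(\alpha^*)^2}{\alpha^2}\Big).$$
If $\alpha\ge\alpha^*$, then $1/m+1/M\ge1$, $m\le2$, $\sigma=c(m)$ and $0\le\beta\le2/M$. If also $M\ge4$, then $m\le4/3$, $\sigma\ge1/2$ and $\gamma>1/4$. At $\alpha=\alpha^*$ we have $\beta=0$, $M/m=\sqrt{\kappa_h}$ and $N=\kappa_{h,s}$.

## 3. Basic lemmas

Dividing (1.1) by $\alpha$ does not change the iterates, so in this section and the Appendix the matrices are scaled to make the shift 1. Set
$$B=I+H,\qquad C=c(B)=(I-H)B^{-1},\qquad Q=(I-S)(I+S)^{-1}.$$
Then $\|C\|\le\sigma$ and $Q$ is unitary. We write $\|u\|_B^2=\langle u,Bu\rangle$ and, for a function $\phi\ge0$, $\|u\|_\phi^2=\langle u,\phi(B)u\rangle$. The constants $K_1,K_2,\ldots$ and those implied by $O(\cdot)$ and $\asymp$ are positive and absolute.

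For one outer step, let $w=B^{-1}r^{(k)}$ and $w^+=B^{-1}r^{(k+1)}$. Let $d=w-y$ be the CG error, $z^*=(I+S)^{-1}r^{(k+\frac12)}$ the exact solution in Step 4, and $q=(I+S)(z^*-z)$ the CGNE residual.

**Lemma 3.1.** *With the defect $h=\chi(B)d+q/2$, we have $w^+=h+CQ(w-h)$.*

**Proof.** The half-step residual is $(I-S)y$ for (U) and $(I-S)y+Bd$ for (T). In both cases $(I+S)(y+z)=2(w-h)$. Now use $w^+=w-B^{-1}A(y+z)$ and $2B^{-1}A=(I-CQ)(I+S)$. □

We recall some standard facts [10,12]. The CG error is $d=\pi(B)w$, where $\pi$ minimizes $\|\pi(B)w\|_B$ subject to $\deg\pi\le\mu$ and $\pi(0)=1$. The residual $Bd$ is orthogonal to $Bw,\dots,B^\mu w$, and hence to $y$. If $d\ne0$, then $\pi(t)=\prod_{j=1}^\mu(1-t/\theta_j)$ with $\theta_j\in[m,M]$. CGNE similarly minimizes $\|z^*-z\|=\|\pi(I-S^2)z^*\|$ over polynomials of degree at most $\nu$, so
$$\|q\|\le2\sqrt N\gamma_s^\nu\|z^*\|.\tag{3.1}$$
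The next lemma is essentially classical; see [12] for (a) and [10] for (b).

**Lemma 3.2.** (a) *We have $\|y\|^2+\|d\|^2\le\|w\|^2$ and $0\le\langle w,d\rangle\le(\mu+1)\|d\|_B^2$. If $m\le2$, then also*
$$\|\chi(B)d\|^2\le\vartheta\|d\|_B^2,\qquad\|w-\chi(B)d\|^2\le\|w\|^2+\vartheta\|d\|_B^2.$$
(b) *Let $w=\sum_{j=0}^\mu w_je_j$, where $w_j>0$ and the $e_j$ are unit eigenvectors of $B$ with distinct eigenvalues $t_j$. Put $\ell_j=\prod_{i\ne j}t_i/(t_i-t_j)$. Then the coordinates of $d$ are*
$$d_j=\frac{E\ell_j}{t_jw_j},\qquad\text{where}\quad E=\|d\|_B^2=\Big(\sum_j\frac{\ell_j^2}{t_jw_j^2}\Big)^{-1}.$$
*For CGNE, with $I-S^2$, $z^*$, $\nu$ in place of $B$, $w$, $\mu$, these formulas hold with the factors $t_j$ omitted and $E=\|z^*-z\|^2$.*

**Proof.** (a) Let $d\neq0$ and write $1-\pi(t)=t\psi(t)$. The polynomial $\psi-\psi(0)\pi$ has degree at most $\mu$ and vanishes at 0. Therefore
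$$\langle y,d\rangle=\langle\psi(B)w,Bd\rangle=\psi(0)\|d\|_B^2,\qquad 0<\psi(0)=\sum_j\theta_j^{-1}\le\mu.$$
This gives all the claims except the last two for (T). Those follow from $|\chi(t)|\le t/2$, $w-\chi(B)d=y+Bd/2$, $y\perp Bd$ and $\|Bd\|^2\le M\|d\|_B^2$.

(b) By Lagrange interpolation, $\pi(0)=1$ means $\sum_j\ell_jd_j/w_j=1$. Minimize $\sum t_jd_j^2$, respectively $\sum d_j^2$, under this constraint. □

The function $g=\sigma^2-c^2$ measures how much more strongly than $\sigma$ the exact iteration damps an eigencomponent. The following lemma bounds the CG error by this surplus damping alone.

Its proof and the next one use polynomials of Bernstein–Szegő type [13, Section 2.6] and the substitution
$$t=\Lambda(1-\gamma\zeta)(1-\gamma/\zeta),\qquad\Lambda=\tfrac14(\sqrt M+\sqrt m)^2.$$
For $\zeta=e^{\mathrm i\varphi}$, $0\le\varphi\le\pi$, the variable $t$ runs from $m$ to $M$, with $dt/d\varphi=2\Lambda\gamma\sin\varphi=\sqrt{(t-m)(M-t)}$. The point $t=0$ corresponds to $\zeta=1/\gamma$. For $\alpha\ge\alpha^*$,
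$$\sqrt\Lambda(1-\gamma^2)=\frac2{m^{-1/2}+M^{-1/2}}\le2.\tag{3.2}$$

**Lemma 3.3.** *If $\alpha\ge\alpha^*$ and $\mu\ge2$, then*
$$\|d\|_B\le\varepsilon\|w\|_g,\qquad\text{where}\quad\varepsilon=\frac{8\gamma^{\mu-1}}{(1-\gamma^{\mu/3})^4}.$$

**Proof.** Let $k=\lceil\mu/3\rceil$ and $s=\gamma^k$, and put
$$F(\zeta)=\zeta^{\mu-1}\Big(\sum_{j=0}^{k-1}(\gamma/\zeta)^j\Big)^3,\qquad P(t)=(\zeta-\zeta^{-1})\big(F(\zeta)-F(\zeta^{-1})\big).$$
Since $3(k-1)\le\mu-1$, the function $F$ is a polynomial. The expression for $P$ is invariant under $\zeta\mapsto1/\zeta$, so it is a polynomial in $t$ of degree at most $\mu$. On $[m,M]$,
$$|P(t)|\le4(1+s)^3\Big(\frac\Lambda t\Big)^{3/2}\sin\varphi,\qquad \sqrt{g(t)}\ge\sqrt{(c(m)-c(t))(c(t)-c(M))}=\frac{4\gamma\sin\varphi}{(1-\gamma^2)t}.$$
The arithmetic–geometric mean inequality gives $\sum_{j<k}\gamma^{2j}\ge k\gamma^{k-1}$. Hence $F(\gamma)/F(1/\gamma)\le\gamma^{2(\mu-1)-3(k-1)}\le\gamma^{\mu-1}\le s$, and
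$$P(0)\ge\frac{1-\gamma^2}{\gamma}\,\gamma^{1-\mu}\Big(\frac{1-s^2}{1-\gamma^2}\Big)^3(1-s).$$
With (3.2) we get $\sqrt t\,|P(t)|/P(0)\le\varepsilon\sqrt{g(t)}$. The optimality of CG completes the proof. □

The next lemma supplies a spectrum on which this estimate has the right order.

**Lemma 3.4.** *Let $\alpha\ge\alpha^*$, $M\ge4$ and $\mu\ge2$. There are nodes $m=t_0<\dots<t_\mu=M$ such that $c_j=c(t_j)$ and $a_j=|\ell_j|/(|c_j|\sqrt{t_j})$ satisfy*
$$|c_j|\ge\gamma^{\mu+1}/7,\qquad\sum_ja_j\le2\gamma^{-\mu-1}.$$

**Proof.** Let $p=\mu+1$ and $\psi(\varphi)=p\varphi+\arg(1-\gamma e^{-\mathrm i\varphi})$. Then $p-\frac12\le\psi'\le p+\sqrt M$, and $\psi$ increases from 0 to $p\pi$. Let $m=s_0<\dots<s_p=M$ be the values of $t$ at which $\psi=0,\pi,\dots,p\pi$. The function
$$P(t)=\tfrac12\sqrt\Lambda\,\big[\zeta^p(1-\gamma/\zeta)+\zeta^{-p}(1-\gamma\zeta)\big]$$
is a polynomial of degree $p$ in $t$, equal to $\sqrt t\cos\psi$ on $[m,M]$. The values $L_j$ at 0 of the Lagrange polynomials for the nodes $s_j$ have signs $(-1)^j$. Thus, by (3.2),
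$$\sum_j|L_j|\sqrt{s_j}=P(0)=\tfrac12\sqrt\Lambda(1-\gamma^2)\gamma^{-p}\le\gamma^{-p}.$$

Delete an interior node $s_*$ nearest to 2, and call the remaining nodes $t_0,\dots,t_\mu$. Deletion multiplies $|L_j|$ by $|s_j-s_*|/s_*$, and this factor is at most $2|s_j-2|=2s_j|c(s_j)|$. For interior nodes this follows from the choice of $s_*$. For the endpoints, the factor is at most $s_j$ and $|c(s_j)|\ge\frac12$. This gives the bound on $\sum a_j$.

Outside $[\frac53,\frac73]$ we have $|c|\ge\frac17$. Inside, $dt/d\varphi\ge\sqrt M/3$, so $d\psi/dt\le3(1+p/\sqrt M)\le3\gamma^{-p}$, and nodes are more than $\gamma^p$ apart. If $t_j$ lies in this interval, so does $s_*$. Then $|t_j-2|\ge\gamma^p/2$, which gives the bound on $|c_j|$. □

Our lower bounds use orbits on which exact and inexact outer steps alternate. Let
$$Y=[\,v,\ w-h\,],\qquad Z=[\,\tau w,\ -\tau v-h/\sigma\,],\qquad v\neq0,\quad\tau>0.$$
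Suppose the inner iterations have defect 0 at $v$ and defect $h$ at $w$, and that $CQY=\sigma Z$. The defect is homogeneous in its argument, so Lemma 3.1 gives the orbit $v,\ \sigma\tau w,\ -(\sigma\tau)^2v,\ldots$. Consequently
$$\varrho\ge\sigma\tau.\tag{3.3}$$

**Lemma 3.5.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\frac12\le\sigma\le1$, and let $\|\cdot\|_*\ge\|\cdot\|$ be an inner-product norm on $\mathbb R^n$. Let $e,f$ be orthonormal in the Euclidean inner product, with $\|u\|_*^2\le(1+\varsigma)\|u\|^2$ on their span. Suppose that $\varsigma$, $\|w-e\|_*$ and $\|h\|_*$ are at most $\delta\le\delta_0$.*

(a) *There are $v\in\operatorname{span}\{e,f\}$ and $\tau$, with $\|v-f\|+|\tau-1|=O(\delta)$, such that $Y^TY$ equals the Gram matrix of $Z$ in $\langle\cdot,\cdot\rangle_*$. Moreover,*
$$\tau^4=1-\frac2\sigma\langle f,h\rangle+O\big(\varsigma+(\|w\|_*^2-\|w\|^2)+|\langle e,h\rangle|+\delta\|h\|_*\big).\tag{3.4}$$

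(b) *Suppose also that $C$ is real and nonsingular, that $\|u\|_*=\|Ju\|$ with $J=\sigma C^{-1}$, and that*
$$|\langle e,Je\rangle-\langle f,Jf\rangle|+2|\langle e,Jf\rangle|\le1.1.$$
*Then $CQY=\sigma Z$ for some real skew-symmetric $S$ with $\|S\|\le2$ and rank at most 4.*

**Proof.** (a) Write $v=\xi f+\eta e$. Equality of the Gram matrices is a system of three polynomial equations in $(\xi,\eta,\tau)$. Its coefficients differ by $O(\delta)$ from those of
$$\xi^2+\eta^2=\tau^2,\qquad1=\tau^2(\xi^2+\eta^2),\qquad\eta=-\tau^2\eta.$$
This fixed system has the solution $(1,0,1)$, with nonsingular Jacobian. The implicit function theorem, with the coefficients as parameters, gives $v$ and $\tau$. The two diagonal equations are
$$\|v\|^2=\tau^2\|w\|_*^2,\qquad\|w-h\|^2=\tau^2\|v\|_*^2+\frac{2\tau}\sigma\langle v,h\rangle_*+\frac{\|h\|_*^2}{\sigma^2}.$$
Here $\|v\|_*^2=\|v\|^2+O(\varsigma)$ and $\langle w,h\rangle=\langle e,h\rangle+O(\delta\|h\|)$. The Cauchy–Schwarz inequality for the semidefinite form $\langle\cdot,\cdot\rangle_*-\langle\cdot,\cdot\rangle$ gives
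$$\langle v,h\rangle_*=\langle v,h\rangle+O(\sqrt\varsigma\|h\|_*)=\langle f,h\rangle+O(\varsigma+\delta\|h\|_*).$$
Substituting these and dividing by $\|w\|_*^2=1+O(\delta)$ yields (3.4).

(b) Put $U=JZ$. Then $U^TU=Y^TY=I+O(\delta)$. Since $Y=[f,e]+O(\delta)$ and $U=[Je,-Jf]+O(\delta)$, we have $\|Y^TU+U^TY\|\le1.1+O(\delta)$. Thus $Y+U$ has full rank, and the map $(Y+U)a\mapsto(Y-U)a$ has squared norm at most $3.1/0.9+O(\delta)<4$. Also $(Y+U)^T(Y-U)$ is skew-symmetric.

Krein's extension theorem (see [6]) states that a linear map $T$ from a subspace into the whole space, with $\langle u,Tu\rangle$ real on that subspace, has a Hermitian extension of the same norm. Apply it to $\mathrm i$ times our map, within the complex span of the columns of $Y$ and $U$. Divide by $\mathrm i$, extend by zero, and take the real part. This gives a real skew-symmetric $S$ of rank at most 4, with $\|S\|\le2$ and $S(Y+U)=Y-U$. The last equation means $QY=U$, so $CQY=\sigma Z$. □

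## 4. Convergence analyses

Every theorem below holds for both (U) and (T), with the corresponding $\vartheta$.

### 4.1. The size of the loss

**Theorem 4.1.** *Let $\alpha\ge\alpha^*$, $\mu\ge2$ and $1\le\nu\le\infty$, and let $\varepsilon$ be as in Lemma 3.3. Then every outer step satisfies*
$$\|w^+\|_{1+g}\le\Big(\sqrt{\sigma^2+6\vartheta\varepsilon^2}+3\sqrt N\gamma_s^\nu\sqrt{1+2\vartheta\varepsilon^2}\Big)\|w\|_{1+g}.$$

Since $w=B^{-1}A(x^*-x^{(k)})$, this bounds the error reduction in a fixed norm. That norm does not depend on $\mu$ or $\nu$, so the step numbers may also vary with $k$. The next theorem shows that both error terms occur.

**Theorem 4.2.** *Let $\alpha^*\le\alpha\le\lambda_{\max}/3$, $\rho_s\ge2\alpha$, $\mu\ge2$ and $4\le\nu\le\infty$. Then*
$$\varrho\ge\sigma+K_1^{-1}\min\{1,\vartheta\gamma^{2\mu}\}-K_1\beta.\tag{4.1}$$
*If $\alpha=\alpha^*$, then also*
$$\varrho\ge\sigma+K_1^{-1}\min\{1,\sqrt N\gamma_s^\nu\}.\tag{4.2}$$

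Together these determine the loss at the optimal HSS shift.

**Theorem 4.3.** *Let $\alpha=\alpha^*$, $\kappa_h\ge9$, $\kappa_{h,s}\ge5$, $\mu\ge2$ and $4\le\nu\le\infty$. Put*
$$\Delta=\vartheta\Big(\frac{\sqrt[4]{\kappa_h}-1}{\sqrt[4]{\kappa_h}+1}\Big)^{2\mu}+\sqrt{\kappa_{h,s}}\Big(\frac{\sqrt{\kappa_{h,s}}-1}{\sqrt{\kappa_{h,s}}+1}\Big)^{\nu},$$
*where $\vartheta=1$ for* (U) *and $\vartheta=\sqrt{\kappa_h}$ for* (T). *If $\Delta\le1$, then*
$$K_2^{-1}\Delta\ \le\ \varrho-\frac{\sqrt{\kappa_h}-1}{\sqrt{\kappa_h}+1}\ \le\ K_2\Delta.$$
*If $\Delta>1$, then $\varrho\ge\sigma+K_2^{-1}$.*

Thus the CGNE term in [2, Theorem 4.7] has the correct order, while the exponent of its CG term can be doubled.

### 4.2. Convergence without loss

**Theorem 4.4.** *Let $\kappa_h\ge9$ and $\nu=\infty$.*

(a) *If $\alpha^*<\alpha\le\lambda_{\max}/3$ and $K_3\vartheta\gamma^{2\mu}\le\beta$, then for every $S$ each outer step satisfies*
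$$\|w^+\|_\Omega\le\sigma\|w\|_\Omega,\qquad\Omega=1+\frac{3g}{4\sigma^2}.$$
*In particular, $\varrho=\sigma$.*

(b) *If $\alpha<\alpha^*$, $\rho_s\ge2\alpha$ and $2^\mu\ge K_3M$, then $\varrho>\sigma$.*

(c) *If $\rho_s\ge2\alpha$, then $\varrho(\alpha,\mu,\infty)=\sigma(\alpha)$ for all sufficiently large finite $\mu$ if and only if $\alpha>\alpha^*$.*

By (4.1), the condition on $\mu$ in (a) is also necessary up to a constant factor when $\rho_s\ge2\alpha$, $\mu\ge2$ and $\beta<K_1^{-2}$. Part (a) is independent of $n$, so it does not come from finite termination of CG.

## 5. Efficiency analyses

Define
$$\mu^*=\begin{cases}\frac18\,\kappa_h^{1/4}\ln\kappa_h&\text{for (U)},\\[2pt] \frac14\,\kappa_h^{1/4}\ln\kappa_h&\text{for (T)},\end{cases}\qquad\qquad\nu^*=\frac{\ln(\kappa_h\kappa_{h,s})}{2\ln(1/\gamma_s)}.$$
Following [2], we measure efficiency by $\mathscr E(\mu,\nu)=-\ln\varrho/(W_h\mu+W_s\nu+W_0)$. The fixed positive numbers $W_h$, $W_s$ and $W_0$ are the costs per unknown of a CG step, a CGNE step and the rest of an outer step.

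**Theorem 5.1.** *Let $\alpha=\alpha^*$, $\kappa_h\ge K_4$, $\kappa_{h,s}\ge5$, $\mu\ge2$ and $\nu\ge4$.*

(a) *If $\mu\ge\mu^*+K_4\kappa_h^{1/4}$ and $\nu\ge\nu^*+K_4\sqrt{\kappa_{h,s}}$, then $\varrho\le1-\kappa_h^{-1/2}$.*

(b) *If $\mu\le\mu^*-K_4\kappa_h^{1/4}$ or $\nu\le\nu^*-K_4\sqrt{\kappa_{h,s}}$, then IHSS diverges geometrically for some real matrix with the given bounds and some initial guess.*

(c) *If $\kappa_h\to\infty$ and $\kappa_{h,s}=o(\sqrt{\kappa_h})$, then $\sup_{\mu,\nu}\mathscr E(\mu,\nu)\sim2/(W_h\mu^*\sqrt{\kappa_h})$.*

**Proof.** Since $\ln(1/\gamma)=2\kappa_h^{-1/4}(1+O(\kappa_h^{-1/2}))$, we have $\vartheta\gamma^{2\mu^*}\asymp\kappa_h^{-1/2}$. Also $\sqrt{\kappa_{h,s}}\gamma_s^{\nu^*}=\kappa_h^{-1/2}$. Changing $\mu$ by $\kappa_h^{1/4}$, or $\nu$ by $\sqrt{\kappa_{h,s}}$, changes the corresponding term of $\Delta$ by a factor of at least $e^2$. As $1-\sigma=2/(\sqrt{\kappa_h}+1)$, Theorem 4.3 gives (a) and (b).

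The upper bound in (c) follows from (b) and $\varrho\ge\sigma$. For the lower bound, fix $\eta>0$ and take $\mu=\lceil(1+\eta)\mu^*\rceil$ and $\nu=\lceil2\nu^*\rceil=o(\mu^*)$. Then $\Delta=o(\kappa_h^{-1/2})$, so $-\ln\varrho\sim2\kappa_h^{-1/2}$. Finally let $\eta\to0$. □

For comparison, the sufficient conditions in [2, Theorems 4.7 and 4.2], which concern (T), require to leading order at least $\frac12\kappa_h^{1/4}\ln\kappa_h$ and $\frac34\kappa_h^{1/4}\ln\kappa_h$ CG steps. In the regime of (c), version (U) has twice the worst-case efficiency of (T), even though it discards the inner CG residual.

For larger shifts, possible divergence turns into convergence without loss within a window that is short compared with the step count.

**Theorem 5.2.** *Let $\nu=\infty$, $\alpha\ge2\alpha^*$ and $M\ge K_5$, and put $\mu^\circ=\frac14\sqrt M\ln(\vartheta M)$. If $\mu\ge\mu^\circ+K_5\sqrt M$, then $\varrho=\sigma$. If $2\le\mu\le\mu^\circ-K_5\sqrt M$ and $\rho_s\ge2\alpha$, then $\varrho>1$.*

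**Proof.** Here $1/M\le\beta\le2/M$, $1-\sigma\le2/M$ and $m=1+O(1/M)$. Hence $\vartheta\gamma^{2\mu^\circ}\asymp1/M$ and $\gamma^{\sqrt M}\le e^{-2}$. Apply Theorem 4.4(a) and (4.1). □

Since $\vartheta\le M$, a number of CG steps depending only on $\lambda_{\max}/\alpha$ then preserves the HSS factor, however small $\lambda_{\min}$ and however large $S$ may be.

## 6. Conclusion and remarks

The unconditional convergence of HSS does not carry over to IHSS with fixed inner step numbers, so conditions of the kind imposed in the theorems of [2] are needed. The two inner solvers nevertheless behave differently. The CG error is controlled by the components that the outer iteration damps more strongly than in its worst case. Its effect is therefore quadratic at $\alpha^*$, and with exact skew-Hermitian solves it is eventually zero above $\alpha^*$. The CGNE error at $\alpha^*$ has no such compensation.

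These are worst-case statements for prescribed step numbers, exact arithmetic and unpreconditioned inner iterations. A particular matrix may need far fewer steps. We have not evaluated the absolute constants. The lower bounds do not cover $\rho_s<2\alpha$, and odd numbers of Lanczos steps are not treated.

## 7. Appendix

**Proof of Theorem 4.1.** Put $h_1=\chi(B)d$. By Lemma 3.1,
$$w^+=CQ(w-h_1)+h_1+\tfrac12(I-CQ)q.$$
We have $0\le g\le1$ and $c^2(1+g)\le c^2+g=\sigma^2$. Lemmas 3.2(a) and 3.3 therefore give
$$\|w^+\|_{1+g}\le\sigma\|w-h_1\|+\sqrt2\|h_1\|+\sqrt2\|q\|\le\sigma\|w\|+(1+\sqrt2)\sqrt\vartheta\,\varepsilon\|w\|_g+\sqrt2\|q\|.$$
The vector $z^*$ equals $Qy$ for (U) and $Qy+(I+S)^{-1}Bd$ for (T). Since $m\le2$, in both cases $\|z^*\|\le\|w\|+\sqrt{2\vartheta}\,\varepsilon\|w\|_g$. Now apply (3.1) and the Cauchy–Schwarz inequality. □

**Proof of Theorem 4.2.** *The bound (4.1).* Take the nodes of Lemma 3.4. Let $(i,k)=(0,\mu)$ for (U) and $(i,k)=(\mu,0)$ for (T). Let $B=\operatorname{diag}(t_0,\dots,t_\mu,t_k)$, with coordinate vectors $e_0,\dots,e_\mu,e_k'$. Put
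$$\Gamma=\max\{2\gamma^{-\mu-1},\sqrt\vartheta\},\qquad\epsilon=\sqrt\vartheta/\Gamma,\qquad\delta=\delta_1\epsilon,$$
where $\delta_1$ is a small absolute constant. Then $\epsilon\le1$ and $\epsilon^2\asymp\min\{1,\vartheta\gamma^{2\mu}\}$. We may assume $\beta\le\delta^2$, since otherwise (4.1) follows from $\varrho\ge\sigma$ for large $K_1$.

Define $w=\sum_{j=0}^\mu w_je_j$ by
$$w_k=1,\qquad w_i=\delta|c_i|a_i/\Gamma,\qquad w_j=\delta|c_j|\sqrt{a_j/\Gamma}\quad(0<j<\mu).$$
Let $e=e_k$, $J=\sigma C^{-1}$ and $\|u\|_*=\|Ju\|$. Since $\sum a_j\le\Gamma$, we have $\|w-e\|_*\le\delta$. Lemma 3.2(b) gives
$$\frac{\Gamma^2}{\delta^2}\le\frac1E=\sum_j\frac{a_j^2c_j^2}{w_j^2}\le\frac{3\Gamma^2}{\delta^2},\qquad|d_j|=\frac{Ea_j|c_j|}{\sqrt{t_j}\,w_j}.$$

Let $h=\chi(B)d$. In both versions $|\chi(t_i)|/\sqrt{t_i}\ge\sqrt\vartheta/4$ and $|\chi(t_k)|\le1$. Hence
$$|h_i|\ge\delta\epsilon/12,\qquad|\langle e,h\rangle|\le E\Gamma\le\delta^2.$$
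For (U) we have $\|h\|_*\le7\gamma^{-\mu-1}\sqrt E\le4\delta$. For (T) we have $C^{-1}h=Bd/2$, so $\|h\|_*\le\sqrt{\vartheta E}\le\delta$.

Let $f=(e_k'-\operatorname{sign}(h_i)e_i)/\sqrt2$. The matrix $J$ equals 1 on the eigenspace of $m$ and $-1+O(\beta)$ on that of $M$. Thus we can take $\varsigma=O(\delta^2)$, and $\|w\|_*^2-\|w\|^2=O(\delta^2)$. Also $\langle e,Jf\rangle=0$, $\langle f,Jf\rangle=O(\beta)$ and $|\langle e,Je\rangle|=1+O(\beta)$. So both parts of Lemma 3.5 apply, with $4\delta$ in place of $\delta$. They give $v$, $\tau$ and $S$, with
$$\tau^4\ge1+\delta\epsilon/9-O(\delta^2)\ge1+\delta_1\epsilon^2/10$$
for small $\delta_1$.

The matrix $I-S^2$ has at most three distinct eigenvalues, so CGNE is always exact, and the defect at $w$ is $h$. The vector $v$ involves only the eigenvalues $m$ and $M$ of $B$, so its defect is zero. Now (3.3) proves (4.1).

*The bound (4.2).* Let $\nu<\infty$. This time we construct $S$ first and $H$ afterwards. Take
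$$t_j=\frac{N+1}2-\frac{N-1}2\cos\frac{j\pi}\nu,\qquad0\le j\le\nu.$$
Then $t_{\nu-1}\ge4$. Interpolating the Chebyshev polynomial $T_\nu$ gives $\sum|\ell_j|=T_\nu\big(\frac{N+1}{N-1}\big)\le\gamma_s^{-\nu}$. Put $\Gamma=\max\{\gamma_s^{-\nu},\sqrt N\}$ and $\epsilon=\sqrt N/\Gamma$, and let $\delta$ be a small absolute constant.

Let $S$ be the direct sum of the blocks $\sqrt{t-1}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ for $t=t_0,\dots,t_\nu,t_*$, where $t_*\in[1,5]$ will be chosen below. Then $\|S\|^2=N-1$. On the plane belonging to $t$,
$$I-S^2=tI,\qquad\|(I+S)u\|=\sqrt t\,\|u\|,\qquad\langle u,Qu\rangle=c(t)\|u\|^2.$$
Choose unit vectors $e_0,\dots,e_\nu,e_*$ in these planes. Define $w=\sum_{j=0}^\nu w_je_j$ by
$$w_0=w_{\nu-1}=1/\sqrt2,\qquad w_\nu=\delta|\ell_\nu|/\Gamma,\qquad w_j=\delta\sqrt{|\ell_j|/\Gamma}\quad\text{otherwise}.$$
With $e=(e_0+e_{\nu-1})/\sqrt2$ we have $\|w-e\|\le\delta$.

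Let $q$ be the CGNE residual for $z^*=Qw$, and put $h=q/2$. By Lemma 3.2(b), the component $h_j$ of $h$ in the $j$th plane has norm $\sqrt{t_j}E|\ell_j|/(2w_j)$, where $\Gamma^2/\delta^2\le1/E\le3\Gamma^2/\delta^2$. Hence
$$\|h\|\le\delta\epsilon,\qquad\|h_\nu\|\ge\delta\epsilon/6,\qquad|\langle e,h\rangle|\le\delta^2\epsilon.$$
Let $f=-\frac12h_\nu/\|h_\nu\|+\frac{\sqrt3}2e_*$. Lemma 3.5(a), with $\|\cdot\|_*=\|\cdot\|$, gives $v$ and $\tau$ such that $Y^TY=Z^TZ$ and
$$\tau^4\ge1+\delta\epsilon/6-O(\delta^2\epsilon)\ge1+\delta\epsilon/7.$$

None of $w,h,v,\tau$ depends on $t_*$. The difference of the off-diagonal entries of $(QY)^TZ$ is continuous in $t_*$ and equals
$$\langle Qe,e\rangle+\langle Qf,f\rangle+O(\delta)=\frac1{t_{\nu-1}}+\frac14c(N)+\frac34c(t_*)+O(\delta).$$
Apart from the $O(\delta)$ term, it is at least $\frac12$ at $t_*=1$ and at most $-\frac7{20}$ at $t_*=5$. Choose $t_*$ so that it vanishes. Then $(QY+Z)^T(QY-Z)=0$.

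Let $J$ equal $-I$ on the range of $QY-Z$ and $I$ on its orthogonal complement, so that $JQY=Z$. Set $C=\sigma J$ and $B=2(I+C)^{-1}$. As $\alpha=\alpha^*$, the eigenvalues of $B$ lie in $\{m,M\}$. CG is therefore always exact, the two versions coincide, and the defect at $w$ is $h$. The vector $v$ lies in the sum of four of the planes, so CGNE is exact at $v$. Now (3.3) proves (4.2). □

**Proof of Theorem 4.3.** The lower bounds follow from Theorem 4.2 with $\beta=0$. For the upper bound, let $\Delta\le1$. If $\gamma^{2\mu}\le\frac13$, then $\varepsilon=O(\gamma^\mu)$, and Theorem 4.1 gives the result because $\sigma\ge\frac12$. Otherwise $\Delta>\frac13$, and the version must be (U), since $\vartheta\ge3$ for (T). Lemma 3.2(a) and (3.1) then give $\|w^+\|\le\|d\|+\|y\|+\|q\|\le4\|w\|$, so $\varrho\le12\Delta$. □

**Proof of Theorem 4.4.** (a) Let $\iota$ be a small absolute constant; no implied constant below depends on it. Note that $2/\sqrt M\le\ln(1/\gamma)=O(1/\sqrt M)$. Hence, for large $K_3$, the hypothesis gives
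$$\mu\ge2\sqrt M\ge4,\qquad\varepsilon=O(\gamma^\mu),\qquad\vartheta\varepsilon^2\le\iota^2\beta.$$
Put $\omega=\min\{1,\mu/M\}$. Then
$$M^{-1/2}\le\omega,\qquad\sqrt\beta=O(\omega),\qquad\mu\varepsilon^2=O(\iota\omega).\tag{7.1}$$
The last estimate follows from $\beta\le2/M$ if $\mu\le M$, and from $\mu\gamma^\mu\le\mu e^{-2\sqrt\mu}\le1$ if $\mu>M$.

*Step 1: reduction to a cross term.* Normalize $\|w\|=1$, and set
$$G=g/\sigma^2\in[0,1],\qquad v=CQ(w-h)/\sigma,\qquad D=\|w\|_G^2,\qquad D'=\|v\|_G^2.$$
Since $(c/\sigma)^2(1+G)=1-G^2\le1$, Lemmas 3.2(a) and 3.3 give
$$\|d\|_B,\ \|h\|\le\iota\sqrt{\beta D},\qquad\|v\|^2+D'\le1+\iota^2\beta D.$$
From $w^+/\sigma=v+h/\sigma$ and $\Omega=1+\frac34G$ we obtain
$$\sigma^{-2}\|w^+\|_\Omega^2\le1-\tfrac14D'+\frac2\sigma|\langle v,h\rangle|+O(\iota\omega)(D+D').$$
As $\|w\|_\Omega^2=1+\frac34D$, for small $\iota$ it suffices to prove
$$\frac2\sigma|\langle v,h\rangle|\le\Big(1-\frac\omega4+O(\iota\omega)\Big)\frac{3D+D'}4.\tag{7.2}$$
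If $D\ge\iota\beta$, then $\|h\|\le\sqrt\iota\,D$ and (7.2) is immediate. So assume $D<\iota\beta$ and $d\ne0$.

*Step 2: the upper part of the spectrum.* Let $\Pi$ be the spectral projector of $B$ for $t\le3m/2$, and let $\Pi'=I-\Pi$. For $3m/2<t\le M$ we have $\sigma-c(t)\ge\frac12$ and $t(\sigma+c(t))=2-(1-\sigma)t\ge M\beta$. Thus
$$tG(t)\ge M\beta/2,\qquad G(t)\ge\beta/2\qquad(3m/2<t\le M).\tag{7.3}$$
In particular,
$$\|\Pi w\|^2\ge1-2\iota,\qquad\|\Pi w\|_G^2\le D-\tfrac12\beta\|\Pi'w\|^2\le D\|\Pi w\|^2.\tag{7.4}$$

*Step 3: the CG polynomial near $m$.* Let $t=m(1+s)$ with $0\le s\le\frac12$, and let $p=m/M\le\frac13$. The difference $\pi(t)-\pi(m)$ is affine in each $1/\theta_j$. Its modulus is therefore largest when every $\theta_j$ equals $m$ or $M$. If some $\theta_j$ equals $m$, the modulus is at most $s(1-p)^{\mu-1}$. If all equal $M$, it is at most $\mu ps(1-p)^{\mu-1}$. Since $m(1-p)\le1$ and $\mu\ge4$,
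$$|\pi(t)-\pi(m)|\le\frac{Rs}m,\qquad R=e^{-\mu p/2}\max\{1,\mu p\}\le1-\frac\omega4.$$
On this interval $t\le2$, so $c(t)\ge0$, and
$$G(t)=\frac{4s}{\sigma t}\Big(1-\frac s{\sigma t}\Big),\qquad\frac{s}{\sigma t}\le\min\{\tfrac12,2s\}.$$
Hence $G\ge s$ and $\sigma G/4\ge(1-3s)s/m$. It follows that $(1-3s)|\pi(t)-\pi(m)|\le R\sigma G/4$. Since $0\le\pi(m)\le1$, we get
$$|\pi(t)-\pi(m)|\le\frac{R\sigma}4G(t)+3G(t)\big(|\pi(t)|+\pi(m)\big).$$
Use this on the range of $\Pi$, and use (7.3) on the range of $\Pi'$. By the Cauchy–Schwarz inequality and (7.1), every vector $u$ satisfies
$$|\langle u,d-\pi(m)\Pi w\rangle|\le\frac{R\sigma}4\|\Pi u\|_G\|\Pi w\|_G+O\big(\pi(m)+\iota\omega\big)\|u\|_G\sqrt D.\tag{7.5}$$

*Step 4: conclusion.* Lemmas 3.2(a) and 3.3 and (7.1) give $\langle w,d\rangle=O(\iota\omega)D$. Take $u=w$ in (7.5) and use (7.4). This first shows that $\pi(m)=O(D)=O(\iota\omega)$. Substituting that back gives
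$$\pi(m)\le\big(R\sigma/4+O(\iota\omega)\big)D.$$
So whenever $\|u\|\le\|v\|$ and $\|u\|_G\le\|v\|_G$, inequality (7.5) yields
$$\frac2\sigma|\langle u,d\rangle|\le\big(R+O(\iota\omega)\big)\frac{D+\sqrt{DD'}}2\le\big(R+O(\iota\omega)\big)\frac{3D+D'}4.$$
For (U), the choice $u=v$ proves (7.2).

For (T), take $u=(2I-B)\Pi v$, which is admissible because $0\le2-t\le1$ on $[m,3m/2]$. Then $\langle v,\Pi h\rangle=\frac12\langle u,d\rangle$, while (7.3) gives $|\langle v,\Pi'h\rangle|\le\iota\sqrt{2DD'}$. Thus the left side of (7.2) is at most $(\frac12+O(\iota))(3D+D')/4$, which suffices.

(b) Now $\sigma=-c(M)>\frac12$, $M>4$ and $M>3m$. Fix distinct $t_1,\dots,t_{\mu-1}\in(m,M/3)\setminus\{2\}$. For small $s>0$, let $t_0=M-s$, $t_\mu=M$ and $B=\operatorname{diag}(t_0,\dots,t_\mu)$. Put
$$e=\frac{e_0+e_\mu}{\sqrt2},\qquad f=\pm\frac{e_0-e_\mu}{\sqrt2},\qquad w=e+s^{3/4}\sum_{j=1}^{\mu-1}e_j,\qquad R=\prod_{j=1}^{\mu-1}\frac{M-t_j}{t_j}\ge2^{\mu-1}.$$
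Let $s\to0$ with everything else fixed. Then $\ell_0\sim-\ell_\mu$, $|\ell_\mu|\sim M/(sR)$, and the other $\ell_j$ stay bounded. Lemma 3.2(b) gives $E\sim M/(4\ell_\mu^2)$ and $d_j=o(s)$ for $0<j<\mu$. For a suitable sign of $f$ it also gives
$$h=\chi(B)d=-|\chi(M)|\frac{sR}{2M}f+o(s),\qquad|\chi(M)|\ge1.$$

On the span of $e$ and $f$ we have $J=\sigma C^{-1}=-I+O(s)$. So we can take $\varsigma=O(s)$, and $\|w\|_*^2-\|w\|^2\le\varsigma+o(s)$. For small $s$, both parts of Lemma 3.5 apply with $\delta=\sqrt s$, and
$$\tau^4\ge1+s\big(R/M-O(1)\big)+o(s).$$
If $2^\mu\ge K_3M$ with $K_3$ large, this exceeds 1 for small $s$. CG is exact at $v$, which involves only two eigenvalues of $B$. Hence (3.3) gives $\varrho>\sigma$.

(c) For $\alpha<\alpha^*$ use (b), for $\alpha=\alpha^*$ use (4.1), and for $\alpha^*<\alpha\le\lambda_{\max}/3$ use (a). If $\alpha>\lambda_{\max}/3$, enlarge $\lambda_{\max}$ to $3\alpha$. Since $\alpha>3\lambda_{\min}$, the shift still exceeds the new $\alpha^*$, and $\sigma$ is unchanged. Part (a) applies to this larger class of matrices. □
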